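\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MSE}{\operatorname{MSE}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Denoising on the patch manifold]{Denoising on the Patch Manifold: Logarithmic Minimax Rates for Images Generated by Smooth Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well an image can be denoised when its patch space is an unknown manifold. Following a model suggested by Lin, Minasian, Qi and Wu, an image of side $N$ in dimension $k\geq2$ is the observation of one orbit of a $\ZZ^k$ action on a compact manifold. The action and the observable obey a fixed $C^r$ bound, with $r$ finite, and the patch map is a uniformly well-conditioned embedding. Under Gaussian noise of level $\sigma\geq1/\log N$, we show that the minimax mean squared error is at most a constant times $\min\{1,\sigma^2(\log N)^{1-k}\}$. A nonlocal mean with learned weights achieves this in almost linear time. The main result is a matching lower bound for every finite $r$, on tori of dimension at least $2k+6$, once the fixed constants of the model are large enough. In the same setting and at a fixed noise level, a filter based on patches of side $s\leq c\log N$ has worst-case error of order at least $s^{1-k}$, so the patch side has to grow like $\log N$.
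\end{abstract}

\maketitle

\section{Introduction}

The nonlocal mean (NLM) of Buades, Coll and Morel \cite{BCM} restores a pixel by averaging other pixels whose surrounding patches look alike. Its success is usually explained by the hypothesis that the patches of an image lie on a low dimensional manifold \cite{Peyre,SSN,OSZ}. In this paper we ask how much noise this hypothesis allows one to remove, and how large the patches have to be.

A precise form of the hypothesis was suggested by Lin, Minasian, Qi and Wu \cite{LMQW}. They model the patch space by an $SO(2)$ bundle over a manifold, bound the probability that two noisy patches are correctly identified as neighbors, and point out that the choice of the patch size lacks an explanation. To account for the manifold itself, they propose in \cite[Appendix B]{LMQW} to regard an image as the observation of a process on a manifold $M$ with a two dimensional time. A patch is then a lag map in the sense of Takens \cite{Takens}, and they conjecture that the patch space is well modeled by a copy of $M$. A topological embedding theorem of this kind is given in \cite{GQS}. We take the process to be a smooth action, grant the conclusion of the conjecture, and determine what it implies for denoising.

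The existing theory does not settle this question. The minimax analyses of the NLM in \cite{ASW,MNB} concern cartoon images, thin features and periodic textures. Levin, Nadler, Durand and Freeman \cite{LNDF} found diminishing returns from larger patches in natural images. Logarithmic rates are known for locating a manifold from noisy independent samples in a fixed ambient space \cite{GPVW}, but that is a deconvolution problem, with neither overlap nor a choice of patch size. For time series, Lalley \cite{Lalley} and Lalley and Nobel \cite{LN} proved that Gaussian noise cannot be consistently removed from the orbits of hyperbolic systems, even known ones. McGoff and Nobel \cite{MN} obtained asymptotic positive results for families of zero entropy.

We prove that, for images of side $N$ in dimension $k\geq2$ and noise level $\sigma\geq1/\log N$, the minimax mean squared error is of order
\begin{equation}\label{rate}
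\min\Big\{1,\frac{\sigma^2}{(\log N)^{k-1}}\Big\}.
\end{equation}
The upper bound holds on every compact manifold. The lower bound holds for each finite order of smoothness, on tori of dimension at least $2k+6$, when the fixed constants of the model are large enough (Theorem \ref{thm:main}). Thus images, unlike time series, can always be denoised consistently under this model. But the rate is logarithmic, and in the stated range its exponent depends on neither the dimension nor the smoothness of the manifold. In the same setting we show that the patch side must be at least of order $\log N$ when $\sigma$ is fixed (Theorem \ref{thm:size}). If the system is known, $\log N$ is replaced by $N$ in \eqref{rate} (Theorem \ref{thm:known}), so the logarithm is the cost of learning the system from the image.

The upper bound starts from a familiar fact: the number of distinguishable orbit pieces of a smooth $\ZZ^k$ action is exponential in their side, rather than in their volume \cite{KT,Hochman}. An exhaustive search turns this into \eqref{rate} quite easily. We show that an NLM with suitable weights does the same in almost linear time. The main contribution is the lower bound. It requires commuting maps, with uniformly bounded derivatives and a uniformly embedded patch space, whose orbits carry about $N^k/(\log N)^{k-1}$ independent bits just below the noise level.

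In Section \ref{sec:model} we define the model, and in Section \ref{sec:alg} we give the algorithm. Section \ref{sec:theory} contains the theorems and their proofs, and Section \ref{sec:disc} discusses their limitations. Two standard statistical lemmas are recalled in Appendix \ref{sec:app}.

\begin{table}[htbp]
\caption{Notation}
\begin{tabular}{r p{10.5cm}}
\toprule
$\|\cdot\|$, $\|\cdot\|_1$ & Euclidean or operator norm; $L^1$ norm\\
$Q_s$, $\TT$ & the cube $\{0,\ldots,s-1\}^k$; the circle $\RR/\ZZ$\\
$I$, $I^{(\texttt{n})}$ & clean and noisy images on $Q_N$\\
$\mathcal I_N$ & images generated by regular systems\\
$\mathcal E_N(\Lambda)$ & images with patch complexity at most $\Lambda$\\
$\mathcal R(\cdot)$ & minimax mean squared error\\
$c$, $C$ & positive constants, depending on the fixed parameters of the statement at hand\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical Model}\label{sec:model}

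Fix $k\geq2$. Ordinary images correspond to $k=2$ and volumes to $k=3$.

\subsection{Images generated by an action}
Let $M$ be a compact connected Riemannian manifold of dimension $d$, without boundary. We fix a choice of $C^r$ norms for functions and maps on $M$. A \emph{system} $(T,f)$ consists of commuting diffeomorphisms $T_1,\ldots,T_k$ of $M$ and an observable $f:M\to[-1,1]$. For $\ba\in\ZZ^k$ write $T^{\ba}=T_1^{a_1}\cdots T_k^{a_k}$. A point $x\in M$ generates the image
\[
I(\ba)=f(T^{\ba}x),\qquad \ba\in Q_N.
\]
Its patches of side $q$ belong to the \emph{patch space} $\Psi_q(M)$, where $\Psi_q(x):=(f(T^{\ba}x))_{\ba\in Q_q}$.

\begin{defn}[Regular system]\label{def:regular}
Fix integers $r\geq2$, $q\geq1$ and a number $L\geq1$. A system is regular if
\begin{enumerate}
\item[(i)] the $C^r$ norms of $f$ and of all $T_i^{\pm1}$ are at most $L$;
\item[(ii)] $\|\Psi_q(x)-\Psi_q(x')\|\geq \dist(x,x')/L$ for all $x,x'\in M$.
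\end{enumerate}
We denote by $\mathcal I_N=\mathcal I_N(M,r,q,L)$ the set of images on $Q_N$ generated by regular systems.
\end{defn}

The patch space of a regular system is a $C^r$ submanifold diffeomorphic to $M$, with uniformly bounded curvature and metric distortion.

We observe $I^{(\texttt{n})}=I+\sigma\xi$, where $\sigma>0$ is known and the $\xi(\ba)$ are independent standard Gaussian variables. For a possibly randomized estimator $\tilde I$ and a class $\mathcal C$ of images, put
\[
\MSE(\tilde I,I):=N^{-k}\,\EE\|\tilde I-I\|^2,\qquad
\mathcal R(\mathcal C):=\inf_{\tilde I}\sup_{I\in\mathcal C}\MSE(\tilde I,I).
\]

\subsection{Patch complexity}
The algorithm uses only the following property of an image.

\begin{defn}
For $\Lambda\geq1$, let $\mathcal E_N(\Lambda)$ consist of the images $I:Q_N\to[-1,1]$ with the following property. For every rectangular box $S\subset\ZZ^k$ with longest side $s$ and every $0<\delta\leq1$, the restrictions of $I$ to the translates of $S$ inside $Q_N$ can be covered by at most $\exp(\Lambda(s+\log(1/\delta)))$ balls of radius $\delta$ in the sup norm of $\RR^S$.
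\end{defn}

\begin{lem}\label{lem:entropy}
There is $\Lambda=\Lambda(M,k,r,L)$ such that, for every system satisfying \textup{(i)}, every $s\geq1$ and every $0<\delta\leq1$, the set $\Psi_s(M)$ is covered by at most $\exp(\Lambda(s+\log(1/\delta)))$ sup norm balls of radius $\delta$. In particular, $\mathcal I_N\subset\mathcal E_N(\Lambda)$.
\end{lem}

\begin{proof}
Let $L'\geq2$ bound the Lipschitz constants of $f$ and the $T_i$. Then $\Psi_s$ is $(L')^{ks+1}$-Lipschitz into the sup norm. For $\rho\leq1$, the manifold $M$ is covered by $C\rho^{-d}$ balls of radius $\rho$. Take $\rho=\delta(L')^{-ks-1}$.
\end{proof}

\section{Nonlocal Mean with Learned Weights}\label{sec:alg}

The classical NLM weighs two patches by their distance. We use instead an inner product of features, which are learned from the noisy image one scale at a time. The resulting weights may be negative.

\subsection{Tiles and parameters}
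Take a small constant $c_0>0$. Let $\ell$ be the largest power of two not exceeding $c_0\log N$, and set
\[
J=k\log_2\ell,\qquad m=\lceil\ell^{2/3}\rceil,\qquad n=\lfloor N^{1/2}\rfloor,\qquad N_\ell=\ell\lfloor N/\ell\rfloor.
\]
Starting from one pixel $S_0$, double the sides in cyclic order to obtain boxes $S_0\subset\cdots\subset S_J=Q_\ell$. The longest side of $S_j$ is $s_j=2^{\lceil j/k\rceil}$. The \emph{tiles of level $j$} are the translates of $S_j$ that partition $Q_{N_\ell}$. A tile of level $j+1$ consists of two tiles of level $j$, and we write $y=(y^1,y^2)\in\RR^{S_{j+1}}$ accordingly.

At level $j$ we construct a probability density $\pi_j$ on $\RR^{S_j}$ and a feature map $\phi_j:\RR^{S_j}\to\RR^{K_j}$ with $\|\phi_j\|\leq1$. We write
\[
G_j=\int\phi_j\phi_j^T\pi_j,\qquad
\Pi_j(y)=\pi_j(y^1)\pi_j(y^2),\qquad
\Phi_j(y)=\phi_j(y^1)\otimes\phi_j(y^2).
\]
Let $\pi_0$ be uniform on $[-1-2\ell\sigma,1+2\ell\sigma]$. Divide this interval into $n_0=\lceil2(1+2\ell\sigma)e^m/\sigma\rceil$ equal pieces. For each piece and each $0\leq i<m$, the vector $\phi_0$ has one entry. It equals $\sqrt{2i+1}/m$ times the $i$-th Legendre polynomial transplanted to that piece, and it vanishes elsewhere. Then $\|\phi_0\|\leq1$, $K_0=n_0m$, and $G_0=\gamma_0\Id$ with $\gamma_0=1/(n_0m^2)$. For the higher levels set
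\[
R_j=\lceil\exp(\Lambda s_j+\ell^{3/4})\rceil,\qquad
K_{j+1}=\min\{K_j^2,R_{j+1}\},\qquad
\gamma_{j+1}=\frac{\gamma_j}{3\sqrt{K_{j+1}}}.
\]

\subsection{The proposed algorithm}
The procedure is given in Algorithm \ref{alg}. All tiles are drawn uniformly and independently. To sample from $\pi_{j+1}$, draw $y$ from $\Pi_j$ and accept it with probability $\|B_j\Phi_j(y)\|/\|B_j\|$. If some $\hat G_j$ is singular, or if Steps 1--3 use more than $N^2$ operations, the algorithm returns the zero image. We count operations in real arithmetic, with unit cost for a scalar random draw and polynomial cost for an eigendecomposition.

\begin{algorithm}[h]
\begin{algorithmic}
\STATE \textbf{Input:} the noisy image $I^{(\texttt{n})}$ and the numbers $\sigma$, $\Lambda$, $c_0$.
\STATE \textbf{Output:} the denoised image $\tilde I$.
\STATE \textbf{Preparation.} Draw an independent standard Gaussian array $\xi'$ and put $I^{\pm}=I^{(\texttt{n})}\pm\sigma\xi'$. Denote the restrictions of $I$ and $I^\pm$ to a tile by $P$ and $P^\pm$.
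\STATE Run Steps 1--3 for $j=0,\ldots,J-1$, and then Step 1 for $j=J$.
\STATE \textbf{Step 1.} Let $\hat G_j$ be the average of $\phi_j\phi_j^T$ over $n$ samples from $\pi_j$. Put $\hat\Gamma_j=\hat G_j\otimes\hat G_j$.
\STATE \textbf{Step 2.} Draw $n$ tiles of level $j+1$. Let $\hat A_j$ be the symmetric part of the average of $\Phi_j(P^+)\Phi_j(P^-)^T$, and let $\hat U_j$ be the span of its top $K_{j+1}$ eigenvectors.
\STATE \textbf{Step 3.} Choose a $K_{j+1}\times K_j^2$ matrix $B_j$ with row space $\hat\Gamma_j^{-1}\hat U_j$ and $B_j\hat\Gamma_jB_j^T=\Id$. Put
\[
\phi_{j+1}=B_j\Phi_j/\|B_j\Phi_j\|,\qquad \pi_{j+1}\propto\|B_j\Phi_j\|\,\Pi_j.
\]
\STATE \textbf{Step 4.} Draw $n$ tiles of level $J$, with noisy contents $P_1^\pm,\ldots,P_n^\pm$. On every tile of level $J$, output
\[
\frac{\sum_{i=1}^nW_iP_i^-}{\sum_{i=1}^nW_i},\qquad W_i=\phi_J(P^+)^T\hat G_J^{-1}\phi_J(P_i^+),
\]
truncated pixelwise to $[-1,1]$. Output $0$ outside $Q_{N_\ell}$. Any quotient with denominator $0$ is read as $0$.
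\end{algorithmic}
\caption{Nonlocal mean with learned weights.}\label{alg}
\end{algorithm}

The ingredients have earlier sources. The images $I^+$ and $I^-$ carry independent noises of variance $2\sigma^2$, a device used for example in \cite{PZQJ}. Alternating tensor products with spectral truncation is the principle of the hierarchical tensor format \cite{HK}. It was applied to Gaussian mixtures by Liu and Li \cite{LL} and by Diakonikolas and Kane \cite{DK}, for means that are separated or confined to a ball. The normalization in Step 3 is akin to one step of the iteration for Lewis weights \cite{CP}. What is specific to patch spaces is that the complexity decreases geometrically toward the lower levels, which keeps the accumulated error under control.

\section{Theoretical Analysis}\label{sec:theory}

The lower bounds are proved under the following hypothesis, where $L_0=L_0(k,d,r,q)$ is the constant of Lemma \ref{lem:embed} below:
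\begin{equation}\tag{H}\label{H}
M=\TT^d,\qquad d\geq2k+6,\qquad 2\leq r<\infty,\qquad q\geq4d,\qquad L\geq L_0.
\end{equation}

\begin{thm}\label{thm:main}
Fix $k\geq2$ and $M,r,q,L$. For all sufficiently large $N$ and all $\sigma\geq1/\log N$,
\[
\mathcal R(\mathcal I_N)\leq C\min\{1,\sigma^2(\log N)^{1-k}\}.
\]
If \eqref{H} holds, then also
\[
\mathcal R(\mathcal I_N)\geq c\min\{1,\sigma^2(\log N)^{1-k}\}.
\]
The constants and the threshold for $N$ do not depend on $\sigma$.
\end{thm}

The upper bound is proved in Section \ref{sec:upper} and the lower bound in Sections \ref{sec:hide}--\ref{sec:lower}. The auxiliary notation of the two proofs is independent.

\subsection{Accuracy of the learned weights}\label{sec:upper}

Throughout this subsection $I\in\mathcal E_N(\Lambda)$, $1/\log N\leq\sigma\leq(\log N)^k$, and $N$ is large in terms of $k,\Lambda,c_0$. In particular, $1/\sigma\leq\ell^2$. Constants in expressions of the form $e^{C\ell}$ depend only on $k$ and $\Lambda$. By taking $c_0$ small, we can therefore make these expressions smaller than any prescribed positive power of $N$.

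Let $g_P$ be the density of $\mathcal N(P,2\sigma^2\Id)$, and put $\eta=n^{-1/4}$. Since $m^2\geq\ell^{4/3}$, we have $3e^{-m^2}\leq\eta$.

\begin{lem}\label{lem:rank}
For each $j\leq J$, there is a subspace of $L^1(\RR^{S_j})$ of dimension at most $R_j$ that is within distance $\eta$ of $g_P$ for every clean tile $P$ of level $j$. Moreover,
\begin{equation}\label{gamma}
\prod_{j=0}^J\big(16\gamma_j^{-5}\big)\leq e^{C\ell}.
\end{equation}
\end{lem}

\begin{proof}
Cover the tiles by sup norm balls of radius $\min\{1,\sigma\ell^{-k}e^{-m}\}$. If $P$ lies in the ball with center $z$, then $v=(P-z)/(\sqrt2\sigma)$ satisfies $\|v\|\leq e^{-m}$. Expand $g_P/g_z$ in Hermite polynomials in $L^2(g_z)$. The component of degree $i$ has squared norm $\|v\|^{2i}/i!$. By the Cauchy--Schwarz inequality, $g_P$ is within $2e^{-m^2}$ in $L^1$ of $g_z$ times a polynomial of degree less than $m$. The logarithm of the dimension of the span of all these functions is at most
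\[
\Lambda(s_j+m+(k+2)\log\ell)+m\log(\ell^k+1)\leq\Lambda s_j+\ell^{3/4}.
\]
For \eqref{gamma}, use $\log(1/\gamma_0)\leq\ell^{3/4}$ and $s_i\leq2\ell\,2^{-(J-i)/k}$ to get
\[
\sum_{j=0}^J\log(16\gamma_j^{-5})\leq CJ^2\ell^{3/4}+C\sum_{i=1}^J(J-i+1)s_i\leq C\ell.\qedhere
\]
\end{proof}

We first work in the \emph{ideal model}, in which each drawn tile receives fresh independent noise and the limit of $N^2$ operations is removed. Define
\[
V_j=\{\pi_j\,b^T\phi_j:\ b\in\RR^{K_j}\},\qquad
\varepsilon_j=\EE_P\dist_{L^1}(g_P,V_j),
\]
where $\EE_P$ is the average over the clean tiles of the relevant level. Put
\[
u_j(g)=\int\Phi_j\,g,\qquad A_j=\EE_P\,u_j(g_P)u_j(g_P)^T.
\]
Since $P^+$ and $P^-$ are independent given $P$, the matrices $\hat G_j$ and $\hat A_j$ are unbiased for $G_j$ and $A_j$, conditionally on the earlier levels. Each is an average of $n$ independent matrices of Frobenius norm at most one. By Chebyshev's inequality, with probability at least $1-(2J+1)\eta^2$,
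\begin{equation}\label{good}
\|\hat G_j-G_j\|\leq\eta\quad\text{and}\quad\|\hat A_j-A_j\|\leq\eta\quad\text{whenever these matrices are computed.}
\end{equation}

\begin{lem}\label{lem:layers}
If $c_0$ is small enough, then on the event \eqref{good} we have $G_j\succeq\gamma_j\Id$ for all $j\leq J$, and $\varepsilon_J\leq e^{C\ell}\sqrt\eta$. The rejection sampler for $\pi_{j+1}$ accepts with probability at least $\gamma_j^2/3$.
\end{lem}

\begin{proof}
By \eqref{gamma}, we may assume that $\eta\leq\gamma_j^2/4$ for all $j$.

At level zero, $g_P$ has mass at most $2e^{-\ell^2}$ outside the support of $\pi_0$. The pieces have length at most $\sigma e^{-m}$, and $\|g_P^{(m)}\|_1\leq\sigma^{-m}\sqrt{m!}$. Taylor expansion on each piece gives a total $L^1$ error of at most $(\sigma e^{-m})^m\|g_P^{(m)}\|_1/m!\leq e^{-m^2}$. Hence $\varepsilon_0\leq\eta$.

Now suppose that $G_j\succeq\gamma_j\Id$. We drop the index $j$, and write $\Gamma=G\otimes G$ and $K'=K_{j+1}$. We have $\Gamma\succeq\gamma^2\Id$ and $\|\hat\Gamma-\Gamma\|\leq2\eta$. It follows that $\frac12\Gamma\preceq\hat\Gamma\preceq\frac32\Gamma$, and
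\[
\|\hat\Gamma^{-1}-\Gamma^{-1}\|\leq4\eta\gamma^{-4},\qquad
\tfrac23\Id\preceq B\Gamma B^T\preceq2\,\Id,\qquad
\|B\|\leq\sqrt2/\gamma.
\]
The normalizing constant $Z=\int\|B\Phi\|\Pi$ therefore satisfies $2/(3\|B\|)\leq Z\leq\sqrt{2K'}$. The acceptance probability is $Z/\|B\|\geq\gamma^2/3$, and
\[
G_{j+1}=\frac1Z\int\frac{B\Phi\Phi^TB^T}{\|B\Phi\|}\,\Pi\succeq\frac{2}{3Z\|B\|}\Id\succeq\gamma_{j+1}\Id.
\]

It remains to bound $\varepsilon_{j+1}$. We use throughout that $\|u(g)\|\leq\|g\|_1$ and $\|\Pi\,b^T\Phi\|_1\leq\|b\|$. For $P=(P^1,P^2)$ we have $g_P=g_{P^1}\otimes g_{P^2}$. If the two factors are at distances $e_1,e_2\leq1$ from $V$, then $g_P$ is within $2(e_1+e_2)$ of $V\otimes V$. The map $g\mapsto\Pi\,\Phi^T\Gamma^{-1}u(g)$ is a projection of $L^1$ onto $V\otimes V$, of norm at most $\gamma^{-2}$. Consequently,
\begin{equation}\label{proj}
\EE_P\|g_P-\Pi\,\Phi^T\Gamma^{-1}u(g_P)\|_1\leq8\gamma^{-2}\varepsilon_j.
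\end{equation}

There is a subspace $U\subset\RR^{K_j^2}$ of dimension $K'$ within $\eta$ of every $u(g_P)$. This is trivial if $K'=K_j^2$, and otherwise follows by applying $u$ to the space in Lemma \ref{lem:rank}. Among subspaces of dimension $K'$, the space $\hat U$ maximizes the trace of the compression of $\hat A$. Comparing it with $U$ gives
\begin{equation}\label{pca}
\EE_P\dist(u(g_P),\hat U)^2\leq\eta^2+2K'\eta\leq3K'\eta.
\end{equation}

By Step 3, $V_{j+1}=\{\Pi\,b^T\Phi:b\in\hat\Gamma^{-1}\hat U\}$. Choose $b$ to be $\hat\Gamma^{-1}$ applied to the orthogonal projection of $u(g_P)$ on $\hat U$. Then \eqref{proj} and \eqref{pca} yield
\[
\varepsilon_{j+1}\leq8\gamma^{-2}\varepsilon_j+2\gamma^{-2}\sqrt{3K'\eta}+4\gamma^{-4}\eta
\leq8\gamma_{j+1}^{-5}(\varepsilon_j+\sqrt\eta).
\]
Iterating and using \eqref{gamma} completes the proof.
\end{proof}

We can now compare the algorithm with the posterior mean under the law of the clean tiles.

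\begin{thm}\label{thm:alg}
Fix $k\geq2$, $\Lambda\geq1$ and $\theta>0$, and take $c_0$ small enough in terms of them. For all sufficiently large $N$ and $1/\log N\leq\sigma\leq(\log N)^k$, Algorithm \ref{alg} uses at most $N^{k+\theta}$ operations and satisfies
\[
\sup_{I\in\mathcal E_N(\Lambda)}\MSE(\tilde I,I)\leq C\sigma^2(\log N)^{1-k}.
\]
\end{thm}

\begin{proof}
The pixels outside $Q_{N_\ell}$ contribute $O(\ell/N)$. The remaining error is at most the mean error per pixel on a uniformly random test tile of level $J$. Consider this tile together with all tiles drawn by the algorithm. The probability that two of them lie in the same tile of level $J$ is at most
\[
((J+1)n+1)^2(\ell/N_\ell)^k\leq N^{-1/2}.
\]
Otherwise their noises are independent. As the loss per pixel is at most $4$, giving all these tiles fresh noise changes the error by at most $4N^{-1/2}$.

Evaluating a feature costs $e^{C\ell}$ operations. Suppose \eqref{good} holds through level $j$, and let $t_j$ be the expected cost of a sample from $\pi_j$. The induction in Lemma \ref{lem:layers} gives $t_{j+1}\leq3\gamma_j^{-2}(2t_j+e^{C\ell})$, so $t_{j+1}\leq e^{C\ell}$ by \eqref{gamma}. The expected cost of Steps 1--3, up to the first failure of \eqref{good}, is thus at most $ne^{C\ell}\leq N$. By Markov's inequality, the limit of $N^2$ operations adds at most $1/N$ to the probability of failure. In Step 4 the sums over $i$ can be computed once, after which each tile costs $e^{C\ell}$ operations. This proves the bound on the running time, and we may work in the ideal model.

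Condition on Steps 1--3 and assume \eqref{good}. Fix a pixel $\ba\in Q_\ell$, and put
\[
g_0=\EE_P\,g_P,\qquad g_1=\EE_P\,P(\ba)g_P.
\]
The posterior mean of $P(\ba)$ given $P^+=y$ is $g_1(y)/g_0(y)$. The vectors $v_e=\int\phi_Jg_e$, for $e=0,1$, have the unbiased estimates
\[
\hat v_0=\frac1n\sum_i\phi_J(P_i^+),\qquad
\hat v_1=\frac1n\sum_i\phi_J(P_i^+)P_i^-(\ba).
\]
Let $\hat g_e=\pi_J\phi_J^T\hat G_J^{-1}\hat v_e$. The projection argument used for \eqref{proj} gives
\[
\EE\|\hat g_e-g_e\|_1\leq\frac{2\varepsilon_J}{\gamma_J}+\frac{2\eta}{\gamma_J^2}+\frac2{\gamma_J}\sqrt{\frac{1+2\sigma^2}{n}}\leq e^{C\ell}\sqrt\eta\leq N^{-1/20}.
\]
Wherever $\hat g_0\neq0$, the output $\tilde P(\ba)$ is the truncation of $\hat g_1/\hat g_0$. Considering separately the cases $|\hat g_0-g_0|\geq g_0/2$ and $|\hat g_0-g_0|<g_0/2$, we obtain
\[
|\tilde P(\ba)-g_1/g_0|\,g_0\leq4\big(|\hat g_0-g_0|+|\hat g_1-g_1|\big).
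\]
After integration in $y$, the error of the algorithm at each pixel exceeds that of the posterior mean by $O(N^{-1/20})$.

The posterior mean is at least as accurate as any other function of $P^+$. Apply Lemma \ref{lem:ls} to the centers of a cover of the tiles with $\delta=\min\{1,\sigma\ell^{-k}\}$. This bounds its total error on a tile by $C\sigma^2\ell$. Altogether,
\[
\MSE(\tilde I,I)\leq C\sigma^2\ell^{1-k}+CN^{-1/20},
\]
and the second term is negligible because $\sigma\geq1/\log N$.
\end{proof}

The zero image has error at most one. Together with Lemma \ref{lem:entropy}, this proves the upper bound in Theorem \ref{thm:main}.

\begin{rmk}\label{rmk:approx}
If running time is ignored, the model need only hold approximately. With $\delta$ as above, let $K=\exp(\Lambda(\ell+\log(1/\delta)))\leq N$. Consider the images that vanish outside $Q_{N_\ell}$, take values in $\delta\ZZ\cap[-1,1]$, and have at most $K$ distinct tiles of level $J$. The logarithm of their number is at most
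\[
K\ell^k\log(3/\delta)+(N/\ell)^k\log K\leq CN^k\ell^{1-k},
\]
and they approximate every member of $\mathcal E_N(\Lambda)$ within $2\delta$ on $Q_{N_\ell}$. By Lemma \ref{lem:ls}, least squares over these images has error at most
\[
CN^{-k}\dist(I,\mathcal E_N(\Lambda))^2+C\sigma^2(\log N)^{1-k}
\]
on an arbitrary image $I$.
\end{rmk}

\subsection{Hiding information in a smooth action}\label{sec:hide}

Take an integer $p\geq3$ and $0<\alpha\leq1$, and set
\[
h=4p^2,\qquad\beta=8^{rp}.
\]
Let $N'$ be a multiple of $h$ with $h\leq N'\leq8^{p^2}$. Divide $[0,N')^k$ into \emph{cells} $h\bc+[0,h)^k$. In each cell place $p^2$ disjoint \emph{sites}
\[
\Omega_{\bc,j,l}=h\bc+\Big(p(p+j+[0.2,0.3])\times p(p+l+[0.2,0.3])\times[h/4,3h/4]^{k-2}\Big),\qquad0\leq j,l<p.
\]
A \emph{word} $w$ assigns a bit $w_{\bc,j,l}\in\{0,1\}$ to each site. Cells, sites and bits are extended periodically to $\RR^k$. Let
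\[
M_0=\TT^k\times\TT^k\times\TT\times\TT\times(\RR P^1)^3,
\]
which is a torus of dimension $2k+5$. Its coordinates are $\zeta=(u,y,\vartheta,\varrho)$ and $z=(z_1,z_2,z_3)$, where $\RR P^1=\RR\cup\{\infty\}$. Fix a smooth $\Theta:\TT^k\to\RR$ that equals $4y_1-1$ on $[1/4,3/4]^k$ and $-1$ outside $(1/8,7/8)^k$. Put $\tau(y)=p\,\Theta(y)$.

\begin{prop}\label{prop:hide}
For every word $w$ there is a smooth $\RR^k$ action $\mathcal A^t$ on $M_0$ whose generating vector fields have $C^r$ norms at most $C_*=C_*(k,r)$, and which has an orbit $(\zeta(t),z^w(t))$ with the following properties.
\begin{enumerate}
\item[(a)] $\zeta(t)=(t/N',\,t/h,\,\tau(t/h),\,t_2/p)$ modulo $1$.
\item[(b)] $z_1^w,z_2^w\in[0,1/\beta]$ and $z_3^w\in[0,\alpha]$ everywhere, and $z_3^w=\alpha w_{\bc,j,l}$ on $\Omega_{\bc,j,l}$.
\end{enumerate}
If $N'=h$, one action can be used for all words.
\end{prop}

\begin{rmk}
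The point is that $C_*$ does not depend on $p$, $N'$, $\alpha$ or $w$. We conjugate a simple action, as in the method of Anosov and Katok \cite{AK}, so commutativity is automatic. A coordinate is modified only where it has been strongly contracted, which makes the modification small in $C^r$. A similar use of finite smoothness underlies the small horseshoes of Misiurewicz \cite{Mis}.

Near the boundary of a cell, the first coordinate is contracted by about $\beta^{-p}$ and receives all $p^2$ bits of the cell. As $\tau$ increases, the first two coordinates run a baker's map of tiny amplitude, which brings up $p$ bits at a time. The third coordinate displays these $p$ bits side by side in the direction $t_2$.
\end{rmk}

\begin{proof}
\emph{Step 1: the base action.} Let $\RR^k$ act on $\zeta$ by
\[
\zeta_t=\big(u+t/N',\ y+t/h,\ \vartheta+\tau(y+t/h)-\tau(y),\ \varrho+t_2/p\big).
\]
Its generators
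\[
D_i=\frac1{N'}\partial_{u_i}+\frac1h\partial_{y_i}+\frac{\partial_i\Theta(y)}{4p}\partial_\vartheta+\frac{\delta_{i2}}p\partial_\varrho
\]
are bounded in $C^r$, and the curve in (a) is an orbit. Put $\nu(y)=4py_2-p$ for $y_2\in[0,1)$; modulo $1$, this is smooth on $\TT^k$. Fix a smooth $\psi:\TT\to[0,1]$ supported in $(-0.01,0.01)$ with $\psi(0)=1$. The functions
\[
\psi_0=\prod_{i=1}^k\psi\big(y_i-(N'/h)u_i\big),\qquad
\psi_1=\psi(\vartheta-\tau)\,\psi(\varrho-\nu)
\]
are annihilated by every $D_i$, and equal one on the orbit (a).

\emph{Step 2: auxiliary functions.} Fix smooth $\chi_1,\chi_2,\chi_3:\RR\to[0,1]$ such that
\begin{itemize}
\item $\chi_3$ is supported in $[0,0.5]$ and equals $1$ on $[0.1,0.4]$;
\item $\chi_2=0$ on $(-\infty,0.6]$ and $\chi_2=1$ on $[0.65,\infty)$;
\item $\chi_1=0$ on $(-\infty,0.8]$ and $\chi_1=1$ on $[0.85,\infty)$.
\end{itemize}
For $m=1,2,3$, fix a smooth $b_m:\TT\to[0,1]$ that equals $1$ within distance $0.02$ of $\operatorname{supp}\chi_m'$ and vanishes at distance at least $0.04$ from it.

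Choose smooth functions $F,F_0,\ldots,F_{p-1}$ supported in $[-1,2^p]$, with $C^r$ norms at most $C2^p$, such that for each integer $0\leq n<2^p$,
\[
F(s)=n,\qquad F_l(s)=\text{the $l$-th binary digit of $n$},\qquad\text{when }|s-n|\leq1/4.
\]
Linear combinations of integer translates of one bump function will do. Encode the bits of a cell by
\[
n_{\bc,j}=\sum_{l=0}^{p-1}2^lw_{\bc,j,l},\qquad A_{\bc}=\sum_{j=0}^{p-1}n_{\bc,j}\beta^{-j}\in[0,2^p].
\]
Fix $\chi_0\in C_c^\infty((0,1)^k)$ with values in $[0,1]$, equal to $1$ on $[1/16,15/16]^k$. For $u\in[0,1)^k$ put $A(u)=\sum_{\bc}A_{\bc}\,\chi_0(N'u/h-\bc)$. This is a smooth function on $\TT^k$.

\emph{Step 3: the conjugacy.} For each $\zeta$, consider the following shears of $(Z_1,Z_2,Z_3)$. Each changes only the indicated coordinate.
\begin{align*}
\mathsf W:&\quad Z_1\mapsto Z_1+\psi_0A(u),\\
\mathsf S_j:&\quad Z_2\mapsto Z_2+\psi_1\chi_2(\tau-j)\,\beta^jF(\beta^jZ_1),\\
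\mathsf S_j':&\quad Z_1\mapsto Z_1-\psi_1\chi_1(\tau-j)\,\beta^{-j}F(\beta^{-j}Z_2),\\
\mathsf O_{jl}:&\quad Z_3\mapsto Z_3+\psi_1\chi_3(\tau-j)\chi_3(\nu-l)\,\alpha F_l(\beta^jZ_1).
\end{align*}
Define $H_\zeta$ by applying first $\mathsf W$, then $\mathsf S_0,\mathsf S_0',\ldots,\mathsf S_{p-1},\mathsf S_{p-1}'$, then all $\mathsf O_{jl}$, and finally the dilation $z_m=\beta^{\lambda_m}Z_m$, where
\begin{align*}
\lambda_1&=\tau-3-(4r+1)b_1(\vartheta),\\
\lambda_2&=-\tau-3-(4r+1)b_2(\vartheta),\\
\lambda_3&=-(4r+1)\big(b_3(\vartheta)+b_3(\varrho)\big).
\end{align*}
The vector fields $\partial_z$ and $z\partial_z$ are smooth on $\RR P^1$, and $F$ and the $F_l$ have compact support. Also, $\chi_3(\nu-l)$ vanishes near $y_2=0$. Hence $H_\zeta$ is a diffeomorphism of $(\RR P^1)^3$ that depends smoothly on $\zeta$, and
\[
\mathcal A^t(\zeta,z)=\big(\zeta_t,\,H_{\zeta_t}H_\zeta^{-1}z\big)
\]
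is a smooth $\RR^k$ action on $M_0$.

\emph{Step 4: bounds on the generators.} Each shear is the flow of a fixed vector field for a time that depends only on $\zeta$. Call this time its \emph{amplitude}. We claim that wherever $D_i$ of an amplitude is nonzero, all later amplitudes vanish.

If $D_i(\psi_0A)\neq0$, then some coordinate of $y$ is within $1/16+0.01<1/8$ of $0$. Thus $\tau=-p$, and all other amplitudes vanish. For $\mathsf S_j$ and $\mathsf S_j'$, the number $\tau-j$ lies in $[0.6,0.65]$ and $[0.8,0.85]$ respectively, and the claim follows from the choice of the $\chi_m$. The amplitudes of the $\mathsf O_{jl}$ have disjoint supports. This proves the claim.

In the chain rule, the contribution of each shear is therefore pushed forward only by the final dilation. The $i$-th generator of $\mathcal A$ is the sum of
\begin{equation}\label{linear}
D_i+\log\beta\sum_{m=1}^3(D_i\lambda_m)\,z_m\partial_{z_m}
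\end{equation}
and the terms
\begin{align}
&\beta^{\lambda_1}\psi_0\,(D_iA)\,\partial_{z_1},\label{tW}\\
&\beta^{\lambda_2+j}\psi_1\,D_i[\chi_2(\tau-j)]\,F(\beta^{j-\lambda_1}z_1)\,\partial_{z_2},\label{tS}\\
-&\beta^{\lambda_1-j}\psi_1\,D_i[\chi_1(\tau-j)]\,F(\beta^{-j-\lambda_2}z_2)\,\partial_{z_1},\label{tSS}\\
&\beta^{\lambda_3}\psi_1\,D_i[\chi_3(\tau-j)\chi_3(\nu-l)]\,\alpha F_l(\beta^{j-\lambda_1}z_1)\,\partial_{z_3}.\label{tO}
\end{align}

Each $D_i\lambda_m$ is $1/p$ times a fixed smooth function, and $\log\beta=rp\log8$. So \eqref{linear} is bounded in $C^r$.

On the support of \eqref{tW} we have $\lambda_1\leq-p-3$, and $|D_iA|\leq C2^p$. Each differentiation costs a factor of at most $C\max\{N'/h,p^2\}\leq CN'$. The $C^r$ norm of \eqref{tW} is thus at most $C\beta^{-p}(N')^r\leq C$, because $N'\leq8^{p^2}$.

On the supports of \eqref{tS}--\eqref{tO}, we have $0\leq\tau-j\leq1$. Moreover, $\vartheta$ and $\varrho$ are within $0.01$ of $\tau$ and $\nu$ modulo $1$. It follows that
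\begin{itemize}
\item $b_2(\vartheta)=1$ and $b_1(\vartheta)=0$ for \eqref{tS};
\item $b_1(\vartheta)=1$ and $b_2(\vartheta)=0$ for \eqref{tSS};
\item $b_3(\vartheta)+b_3(\varrho)\geq1$ and $b_1(\vartheta)=0$ for \eqref{tO}.
\end{itemize}
In each case the leading power of $\beta$ is at most $\beta^{-4r-1}$, and the power inside $F$ or $F_l$ lies between $\beta^2$ and $\beta^4$. The argument of that function has absolute value at most $2^p$. Hence the coordinate $z_m$ occurring in it stays in $[-1,1]$, a fixed compact part of the affine chart. Differentiating in this coordinate costs at most $\beta^4$. Differentiating in a base coordinate costs at most $Cp^22^p\leq C\beta^4$. Each term therefore has $C^r$ norm at most
\[
C\beta^{-4r-1}\,2^p\,\beta^{4r}\leq C.
\]
Terms of the same type with different indices have disjoint supports, so their sum is bounded as well.

\emph{Step 5: the orbit.} Take $z^w(t)=H_{\zeta(t)}(0)$, and let $Z$ be its value before the final dilation. Let $t$ lie in the cell $\bc$, and write $n_j=n_{\bc,j}$. If $\tau\leq0$, then $0\leq Z_1\leq\beta$ and $Z_2=Z_3=0$. If $\tau\geq0$, then $y\in(1/8,7/8)^k$, so $A(u)=A_{\bc}$.

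We claim that after the first $j$ pairs of shears have acted with amplitude one,
\begin{equation}\label{baker}
Z_1=\sum_{i\geq j}n_i\beta^{-i},\qquad Z_2=\sum_{i<j}n_i\beta^i.
\end{equation}
This holds for $j=0$. If it holds for $j$, then $|\beta^jZ_1-n_j|\leq2^p/(\beta-1)\leq1/4$, so $\mathsf S_j$ adds $n_j\beta^j$ to $Z_2$. After that $|\beta^{-j}Z_2-n_j|\leq1/4$, so $\mathsf S_j'$ subtracts $n_j\beta^{-j}$ from $Z_1$. This proves \eqref{baker}.

Since $\mathsf S_j'$ starts only after $\mathsf S_j$ is complete, for $j\leq\tau\leq j+1$ with $0\leq j<p$ we have
\[
0\leq Z_1\leq\beta^{1-j},\qquad0\leq Z_2\leq\beta^{j+1}.
\]
For $\tau\geq p$ we have $Z_1=0$ and $0\leq Z_2\leq\beta^p$. In every case, $\lambda_1\leq\tau-3$ and $\lambda_2\leq-\tau-3$ give $z_1^w,z_2^w\in[0,1/\beta]$.

Whenever $\chi_3(\tau-j)\neq0$, the state is exactly \eqref{baker}. Therefore
\[
Z_3=\alpha\sum_{j,l}\chi_3(\tau-j)\chi_3(\nu-l)\,w_{\bc,j,l}\in[0,\alpha],
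\]
and $z_3^w\in[0,\alpha]$ because $\lambda_3\leq0$. On $\Omega_{\bc,j,l}$, both $\tau-j$ and $\nu-l$ lie in $[0.2,0.3]$. There $\lambda_3=0$ and $z_3^w=\alpha w_{\bc,j,l}$. This proves (b).

If $N'=h$, there is a single cell. Omit $\mathsf W$, which is the only shear depending on $w$, and take $z^w(t)=H_{\zeta(t)}(A_{\mathbf0},0,0)$. The same computation applies.
\end{proof}

\subsection{Making the patch space a manifold}\label{sec:embed}

We next choose one observable from which a patch recovers the whole state. Let $d\geq2k+6$ and $q\geq4d$. Write $\TT^d=M'\times\TT$, where $M'=M_0\times\TT^{d-2k-6}$, and let $\mathcal A$ act trivially on the extra factor of $M'$. Embed each circle factor of $M'$ in a plane, and label the components of the product embedding as
\[
(E_0,E_3,E_4,\ldots,E_{2d-1}):M'\to\RR^{2d-2}.
\]
For the circle of $z_3$, choose an embedding that equals $z_3\mapsto(z_3,0)$ on $[-1,1]$, and let $E_0$ be its first component. For $(x',\omega)\in M'\times\TT$, $t\in\RR^k$ and $\kappa\geq0$, put
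\begin{gather*}
f(x',\omega)=c_1\Big(E_0(x')+\cos2\pi\omega+\sin4\pi\omega+\sum_{m=3}^{2d-1}E_m(x')\cos2\pi m\omega\Big),\\
T^t(x',\omega)=(\mathcal A^{\kappa t}x',\ \omega+t_1/q).
\end{gather*}
Here $c_1\in(0,1]$ is chosen so that $|f|\leq1$. Restricting $t$ to $\ZZ^k$ gives a system.

When $k=2$, we also have the round patches $\mathsf p_x(t)=f(T^tx)$, where $t$ ranges over the disk $\mathbb D$ of radius $q$. A rotation $O$ acts on them by $(O.\mathsf p_x)(t)=\mathsf p_x(O^{-1}t)$.

\begin{lem}\label{lem:embed}
There are $\kappa>0$, with $1/\kappa$ an integer at least $10$, and $L_0$, both depending only on $k,d,r,q$, such that $(T,f)$ is regular for every $L\geq L_0$ and every action in Proposition \ref{prop:hide}. If $k=2$, the map $(x,O)\mapsto O.\mathsf p_x$ is moreover an embedding of $\TT^d\times SO(2)$ into $L^2(\mathbb D)$.
\end{lem}

\begin{proof}
First take $\kappa=0$. The frequencies $-(2d-1),\ldots,2d-1$ are distinct modulo $q$. Up to constant factors, the discrete Fourier transform of one row of $\Psi_q(x',\omega)$ contains $E_0(x')$, $e^{2\pi i\omega}$ and all $E_m(x')e^{2\pi im\omega}$. Thus $\Psi_q$ is an embedding, and it does not depend on $\mathcal A$. By compactness it satisfies (ii) of Definition \ref{def:regular} with some constant.

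For $k=2$ and $\kappa=0$, the patch $\mathsf p_x$ is a nonconstant trigonometric polynomial in $t_1$ alone. So $O.\mathsf p_x=\mathsf p_{\tilde x}$ forces $O=\pm\Id$. If $O=-\Id$, the first harmonic gives $\tilde\omega=-\omega$, and then the second harmonics have opposite signs, which is impossible. Hence $O=\Id$ and $x=\tilde x$. At $O=\Id$, the derivative in the direction of rotation is $\pm t_2\partial_1\mathsf p_x$. It is independent of the derivatives in $x$, which are functions of $t_1$ alone. By equivariance the map is an injective immersion, hence an embedding.

The generators of $\mathcal A$ have $C^r$ norms at most $C_*$. Therefore the maps $T_i^{\pm1}$ are uniformly bounded in $C^r$ for $\kappa\leq1$, and both patch maps differ from those for $\kappa=0$ by $O(\kappa)$ in $C^1$. A lower Lipschitz bound survives a perturbation with small Lipschitz constant. Any sufficiently small $\kappa$ thus works for all $\mathcal A$.
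\end{proof}

\begin{rmk}
For $k=2$, the round patches of these images and their rotations form a principal $SO(2)$ bundle over $\TT^d$, as in the model of \cite{LMQW}. Assuming such a bundle structure therefore does not improve the rate in Theorem \ref{thm:main}.
\end{rmk}

\subsection{The minimax lower bound}\label{sec:lower}

Let $I^w$ be the image generated by the point $(\zeta(0),z^w(0))$, with $\omega$ and all extra coordinates equal to zero. Under \eqref{H} it belongs to $\mathcal I_N$. By Proposition \ref{prop:hide} and the choice of $E_0$,
\begin{equation}\label{image}
I^w(\ba)=f_*(\zeta(\kappa\ba),a_1/q)+c_1z_3^w(\kappa\ba)+O(1/\beta),
\end{equation}
where $f_*$ is the restriction of $f$ to $z=0$. The first term does not depend on $w$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Take $p=\lceil\sqrt{\log N}\rceil$ and $N'=h\lfloor\kappa N/h\rfloor$. For large $N$ we have $h\leq N'\leq N\leq8^{p^2}$. The length of a word is
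\[
\mathsf b=p^2(N'/h)^k\asymp N^k(\log N)^{1-k}.
\]
Choose
\[
\alpha^2=\min\Big\{1,\frac{\sigma^2\mathsf b}{100N^k}\Big\}.
\]
Since $\sigma\geq1/\log N$, the number $\alpha$ is at least a fixed negative power of $\log N$. Hence $\alpha\beta\to\infty$, uniformly in $\sigma$.

By \eqref{image}, two images $I^w$ and $I^{w'}$ differ by at most $2\alpha$ at every pixel. They differ by at least $c_1\alpha/2$ at the pixels $\ba$ for which $\kappa\ba$ lies in a site where the words disagree. Every site in $[0,N')^k$ contains at least $ch^{k-1}$ points $\kappa\ba$ with $\ba\in Q_N$, and $\mathsf bh^{k-1}=(N')^k/4\geq cN^k$.

Take the set $\mathcal W$ of words given by the Varshamov--Gilbert bound in Appendix \ref{sec:app}. For distinct $w,w'\in\mathcal W$,
\begin{equation}\label{separation}
c\alpha^2N^k\leq\|I^w-I^{w'}\|^2\leq4\alpha^2N^k\leq\frac{\sigma^2\mathsf b}{25}\leq\frac{\sigma^2}2\log|\mathcal W|.
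\end{equation}
Lemma \ref{lem:fano} gives $\mathcal R(\mathcal I_N)\geq c\alpha^2$, as required.
\end{proof}

The same construction shows how much is gained by knowing the system. For a fixed system, let $\mathcal I_N(T,f)=\Psi_N(M)$ be the set of images that it generates.

\begin{thm}\label{thm:known}
Assume \eqref{H}. For all sufficiently large $N$ and all $\sigma\geq1/N$,
\[
\sup_{(T,f)\ \mathrm{regular}}\mathcal R(\mathcal I_N(T,f))\asymp\min\{1,\sigma^2N^{1-k}\}.
\]
\end{thm}

\begin{proof}
For the upper bound, use the zero image, or apply Lemma \ref{lem:ls} to the cover in Lemma \ref{lem:entropy} with $s=N$ and $\delta=\min\{1,\sigma N^{-k}\}$.

For the lower bound, take $p=\lfloor\sqrt{\kappa N}/2\rfloor$ and $N'=h$. By the last assertion of Proposition \ref{prop:hide}, all the images $I^w$ come from one system. Now $\mathsf b=p^2\asymp N$ and $cN\leq N'\leq\kappa N$. With $\alpha$ defined as before, $\alpha\geq cN^{-(k+1)/2}$, so $\alpha\beta\to\infty$. Thus \eqref{separation} holds, and Lemma \ref{lem:fano} applies.
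\end{proof}

\subsection{Choosing the patch size}

Call an estimator \emph{$s$-local} if $\tilde I(\ba)$ is a function of the residue of $\ba$ modulo $s\ZZ^k$ and of the noisy window $(I^{(\texttt{n})}(\ba+\ba'))_{\|\ba'\|_\infty\leq s}$, padded with zeros outside $Q_N$. This covers rules applied to sliding windows and rules applied to disjoint tiles. Once its training data are fixed, Step 4 of Algorithm \ref{alg} applies such a rule on $Q_{N_\ell}$, with $s=\ell$.

\begin{thm}\label{thm:size}
Assume \eqref{H} and fix $\sigma>0$. There is $c>0$ such that, for all sufficiently large $N$ and all integers $1\leq s\leq c\log N$, some image $I\in\mathcal I_N$ satisfies
\[
\MSE(\tilde I,I)\geq c\,s^{1-k}\quad\text{for every $s$-local estimator }\tilde I.
\]
\end{thm}

\begin{rmk}
The image is chosen before the rule, so the rule may be designed with full knowledge of the clean patches. Even then, the rate $(\log N)^{1-k}$ requires $s$ to be at least of order $\log N$. Projection on a $d$-dimensional linear space of patches would give the error $\sigma^2d/s^k$. A patch manifold can thus be worse than a linear space by a factor of order $s$.
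\end{rmk}

\begin{proof}
Take $p=\max\{p_0,\lceil\sqrt s\rceil\}$, where $p_0$ is a large constant, and $N'=4^{p^2}h\leq8^{p^2}$. If $c$ is small and $N$ is large, then $N'\leq\kappa N$. A cell corresponds to a cube of $D=(h/\kappa)^k$ pixels. Put
\[
\alpha^2=\min\{1,\sigma^2p^2/(100D)\}\asymp s^{1-k}.
\]
Let $\mathcal W\subset\{0,1\}^{p^2}$ be a Varshamov--Gilbert set, and enumerate it from $0$. To a cell whose first index is $i$, assign the element numbered $\lfloor i/(sq)\rfloor$ modulo $|\mathcal W|$. This defines a word $w$, and we take $I=I^w$.

Within each period, group the cells into disjoint families of $|\mathcal W|$ cells, spaced $sq$ cells apart in the first direction. Each element of $\mathcal W$ occurs once in each family. For large $p_0$ we have $sq|\mathcal W|\leq4^{p^2}/2$, so the families can be chosen to contain at least half of the cells. The complete periods cover a fraction at least $2^{-k}$ of $Q_N$.

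Fix a family. In pixel coordinates, its cells differ by translations that are multiples of both $s$ and $q$. At corresponding pixels, the coordinates $y,\vartheta,\varrho,\omega$ agree, and the coordinates $u$ differ by at most
\[
sq|\mathcal W|h/N'\leq qp^22^{-p^2}.
\]
For large $p_0$, both this number and $1/\beta$ are negligible compared with $\alpha$. By \eqref{image}, the clean contents of two cells in the family have squared distance at most $4\alpha^2D\leq\frac12\sigma^2\log|\mathcal W|$. On the pixels in the sites, their squared distance is at least $c\alpha^2D$.

The sites are at distance at least $h/4>\kappa s$ from the boundary of their cell. On these pixels, an $s$-local estimator is therefore a function of the noisy cell, and it is the same function throughout the family. By Lemma \ref{lem:fano}, its expected squared error per cell, averaged over the family, is at least $c\alpha^2D$. Summing over the families gives $\MSE(\tilde I,I)\geq c\alpha^2$.
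\end{proof}

\section{Conclusion and Discussion}\label{sec:disc}

When an image is generated by a smooth action, consistent denoising is possible because the complexity of a patch grows with its side, while the number of observations grows with its volume. Under \eqref{H}, the optimal rate is $\min\{1,\sigma^2(\log N)^{1-k}\}$ for $\sigma\geq1/\log N$. At a fixed noise level, patches of side of order $\log N$ are necessary and sufficient to reach it. Several limitations remain.

First, the lower bounds are worst-case statements. The systems in them depend on $N$ and $\sigma$, and nothing is claimed about typical systems or natural images. Any guarantee better than \eqref{rate} must, however, use more than the assumptions in Definition \ref{def:regular} whenever \eqref{H} holds.

Second, the construction needs a torus of dimension at least $10$ for ordinary images, and it uses the finiteness of $r$. We do not determine the rates for smaller dimensions, or for $C^\infty$ and analytic classes. We also do not prove the embedding conjecture of \cite{LMQW}. The upper bound does not need an embedding, and for the lower bound the embedding is verified directly.

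Third, Algorithm \ref{alg} is an asymptotic construction with unoptimized constants, and it has not been tested numerically. For images that satisfy the model only approximately, the guarantee in Remark \ref{rmk:approx} is proved for an exhaustive search only.

\begin{thebibliography}{99}

\bibitem{AK} D.~V. Anosov and A.~B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. \emph{Trans. Moscow Math. Soc.} 23, 1970.

\bibitem{ASW} E.~Arias-Castro, J.~Salmon, and R.~Willett. Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods. arXiv:1112.4434.

\bibitem{BCM} A.~Buades, B.~Coll, and J.-M. Morel. A review of image denoising algorithms, with a new one. \emph{Multiscale Model. Simul.} 4, 2005.

\bibitem{CP} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem{DK} I.~Diakonikolas and D.~M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

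\bibitem{GPVW} C.~R. Genovese, M.~Perone-Pacifico, I.~Verdinelli, and L.~Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.} 40, 2012.

\bibitem{GQS} Y.~Gutman, Y.~Qiao, and G.~Szab\'o. The embedding problem in topological dynamics and Takens' theorem. arXiv:1708.05972.

\bibitem{HK} W.~Hackbusch and S.~K\"uhn. A new scheme for the tensor representation. \emph{J. Fourier Anal. Appl.} 15, 2009.

\bibitem{Hochman} M.~Hochman. Slow entropy and differentiable models for infinite-measure preserving $\ZZ^k$ actions. arXiv:1105.4677.

\bibitem{KT} A.~Katok and J.-P. Thouvenot. Slow entropy type invariants and smooth realization of commuting measure-preserving transformations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33, 1997.

\bibitem{Lalley} S.~P. Lalley. Beneath the noise, chaos. \emph{Ann. Statist.} 27, 1999.

\bibitem{LN} S.~P. Lalley and A.~B. Nobel. Denoising deterministic time series. arXiv:nlin/0604052.

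\bibitem{LNDF} A.~Levin, B.~Nadler, F.~Durand, and W.~T. Freeman. Patch complexity, finite pixel correlations and optimal denoising. In \emph{ECCV}, 2012.

\bibitem{LMQW} C.-Y. Lin, A.~Minasian, X.~J. Qi, and H.-T. Wu. Vector nonlocal Euclidean median: fiber bundle captures the nature of patch space. arXiv:1611.05073.

\bibitem{LL} A.~Liu and J.~Li. Clustering mixtures with almost optimal separation in polynomial time. In \emph{STOC}, 2022.

\bibitem{MNB} A.~Maleki, M.~Narayan, and R.~G. Baraniuk. Suboptimality of nonlocal means for images with sharp edges. arXiv:1111.5867.

\bibitem{MN} K.~McGoff and A.~B. Nobel. Empirical risk minimization and complexity of dynamical models. arXiv:1611.06173.

\bibitem{Mis} M.~Misiurewicz. Diffeomorphism without any measure with maximal entropy. \emph{Bull. Acad. Polon. Sci.} 21, 1973.

\bibitem{OSZ} S.~Osher, Z.~Shi, and W.~Zhu. Low dimensional manifold model for image processing. \emph{SIAM J. Imaging Sci.} 10, 2017.

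\bibitem{PZQJ} T.~Pang, H.~Zheng, Y.~Quan, and H.~Ji. Recorrupted-to-Recorrupted: unsupervised deep learning for image denoising. In \emph{CVPR}, 2021.

\bibitem{Peyre} G.~Peyr\'e. Manifold models for signals and images. \emph{Comput. Vis. Image Underst.} 113, 2009.

\bibitem{SSN} A.~Singer, Y.~Shkolnisky, and B.~Nadler. Diffusion interpretation of nonlocal neighborhood filters for signal denoising. \emph{SIAM J. Imaging Sci.} 2, 2009.

\bibitem{Takens} F.~Takens. Detecting strange attractors in turbulence. In \emph{Lecture Notes in Math.} 898, Springer, 1981.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\appendix

\section{Least Squares and Fano's Inequality}\label{sec:app}

The facts below are standard. In both lemmas we observe $Y=v+\sigma\xi$ in a Euclidean space, where $\xi$ is a standard Gaussian vector.

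\begin{lem}\label{lem:ls}
Let $\mathcal C$ be a finite nonempty set, and let $\hat v$ be a point of $\mathcal C$ nearest to $Y$. Then, with an absolute constant $C$,
\[
\EE\|\hat v-v\|^2\leq2\dist(v,\mathcal C)^2+C\sigma^2\log(2|\mathcal C|).
\]
\end{lem}

\begin{proof}
Let $v_0\in\mathcal C$ be nearest to $v$. Let $X$ be the maximum of $|\langle\xi,v'-v_0\rangle|/\|v'-v_0\|$ over $v'\in\mathcal C\setminus\{v_0\}$, with $X=0$ if this set is empty. A union bound gives $\EE X^2\leq C\log(2|\mathcal C|)$. By the choice of $\hat v$,
\[
\|\hat v-v\|^2-\|v_0-v\|^2\leq2\sigma\langle\xi,\hat v-v_0\rangle\leq2\sigma X\big(\|\hat v-v\|+\|v_0-v\|\big).
\]
Hence $\|\hat v-v\|\leq\|v_0-v\|+2\sigma X$.
\end{proof}

The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov} states that, for $\mathsf b\geq8$, there is $\mathcal W\subset\{0,1\}^{\mathsf b}$ with $|\mathcal W|\geq2^{\mathsf b/8}$ whose distinct elements differ in at least $\mathsf b/8$ places. Fano's inequality \cite[Chapter 2]{Tsybakov} concerns laws indexed by $\mathcal W$ whose pairwise Kullback--Leibler divergences are at most $K$. It states that every test among them has average error probability at least $1-(K+\log2)/\log|\mathcal W|$.

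\begin{lem}\label{lem:fano}
Let $(v^w)_{w\in\mathcal W}$ be a finite family with $\log|\mathcal W|\geq4$ and $\|v^w-v^{w'}\|^2\leq\frac12\sigma^2\log|\mathcal W|$ for all $w,w'$. Suppose that the restrictions of these vectors to a set $\Omega$ of coordinates are at pairwise distance at least $\Delta$. Then every estimator $\hat v$ satisfies
\[
\frac1{|\mathcal W|}\sum_{w\in\mathcal W}\EE_w\big\|(\hat v-v^w)|_\Omega\big\|^2\geq\Delta^2/8.
\]
\end{lem}

\begin{proof}
The divergences equal $\|v^w-v^{w'}\|^2/(2\sigma^2)\leq\frac14\log|\mathcal W|$, so every test has average error probability at least $1/2$. Use the test that selects the vector nearest to $\hat v$ on $\Omega$. When it errs, $\|(\hat v-v^w)|_\Omega\|\geq\Delta/2$.
\end{proof}

\end{document}
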